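# Auditing Black-Box LLM APIs from Inside an I.I.D. Crowd: An $n^2$ Law for Streaming Providers and an $n^{5/2}$ Law for Batch Providers

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit of an LLM API can hide its queries by making them look like ordinary traffic. A provider that knows the audit can still coordinate its routing decisions across requests. We determine how much traffic makes this coordination useless. In our model, the provider serves $M$ i.i.d. prompts and picks one of $K$ backends for each, subject to a cost budget. The auditor reads $n$ uniformly hidden requests in random order. We ask when this view is, in the worst case, within a small total variation distance $\varepsilon$ of a mixture of memoryless routers. If the provider serves requests as they arrive, $M=\Theta(n^2\log K/\varepsilon^2)$ is necessary and sufficient. If it sees the whole batch first, the answer is $M=\Theta(n^{5/2}\log^2K/\varepsilon^2)$, provided that the memoryless routers may exceed the budget by a factor $1+\varepsilon$ and that $\varepsilon\ge\exp(-n^{1/6})$. The general bound of Blanc and Valiant, which needs no budget slack, is $O(n^4\log^2K/\varepsilon^4)$. In the same range of $\varepsilon$, our batch theorem also gives the optimal sample size for dense constraint satisfaction problems of arity $n$.

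## 1 Introduction

A user of an LLM API cannot see which model produced a response. Model equality testing (Gao et al., 2025) compares the responses with a trusted reference, but a provider that recognizes the test queries can answer just those honestly. Zhu et al. (2025) therefore designed the Rank-based Uniformity Test (RUT) to send natural prompts, once each.

Their threat model lets routing depend on the prompt and on the interaction history. Their experiments substitute at a fixed rate, and they leave open what happens when the provider knows the audit. Such a provider has two resources. It can choose *which prompts* to substitute, and it can *coordinate* its choices across requests, for example by caching prompts or by steering a running test statistic. Coordination destroys the independence on which power calculations rely.

Hiding should limit coordination, because the provider must manage all $M$ requests while the auditor reads only $n$. We ask how large $M$ must be before **every coordinating provider looks memoryless to every $n$-query audit**. We assume i.i.d. prompts and uniformly hidden audit positions. We assume nothing about the models or about the provider's memory and computing power.

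The answer depends on whether the provider can look ahead (Table 1).

**Table 1:** Worst-case crowd size for error $\varepsilon$ below a small constant, with $b=\ln K$.

| Result | Provider | Budget slack | Sufficient $M$ | Necessary $M$ |
|---|---|---|---|---|
| Blanc and Valiant (2025) | batch | none | $O(n^4b^2/\varepsilon^4)$ | $\tilde\Omega(n^2)$ and $\tilde\Omega(nb)$ |
| **Theorem 4.1** | streaming | none | $O(n^2b/\varepsilon^2)$ | $\Omega(n^2b/\varepsilon^2)$ |
| **Theorem 4.2** | batch | factor $1+\varepsilon$ | $O\big((n^{5/2}+n^2\ln^3\frac n\varepsilon)\,b^2/\varepsilon^2\big)$ | $\Omega(n^{5/2}b^2/\varepsilon^2)$ |

Our contributions are as follows.

1. **A tight law for streaming providers.** The bounds match in $n$, $K$ and $\varepsilon$. The simulating routers are explicit and obey the original budget.
2. **The exponent $5/2$ for batch providers.** With budget slack $1+\varepsilon$, the bounds match for $\varepsilon\ge\exp(-n^{1/6})$, and up to a polylogarithmic factor otherwise.
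3. **Consequences for audits and optimization.** Power guarantees against all memoryless routers transfer to fully informed, history-dependent providers. The batch law also determines how dense CSP subsampling depends on the arity.

## 2 Related Work

**Auditing LLM APIs.** Cai et al. (2025) study evasion by randomized substitution. Later work on partial substitution treats separate requests as independent (Zhang et al., 2026; Mei et al., 2026) or considers providers that classify probes (Wu et al., 2026). Godinot et al. (2026) hide an audit set inside a larger labeled batch using private information retrieval, and count the label changes needed to fake demographic parity. Our batch model has the same information structure and treats all tests at once.

**Adaptive and oblivious adversaries.** Blanc et al. (2022) asked whether an adversary that sees a sample is stronger than one that only corrupts the distribution. The closest result to ours is that of Blanc and Valiant (2025), who show that subsampling makes the two equivalent. We adopt their cost framework, with $K$ as the degree of the cost function. With a single possible prompt and no costs, the question reduces to the finite de Finetti theorem of Diaconis and Freedman (1980). Ben-Eliezer and Yogev (2020) study subsamples of adversarial streams, where the goal is to preserve the frequencies of sets.

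**Subsampling dense CSPs.** For fixed arity and alphabet, the classical sample size is $\tilde O(\varepsilon^{-4})$ (Alon et al., 2003; Rudelson and Vershynin, 2007; Mathieu and Schudy, 2008). It was recently reduced to $O(\varepsilon^{-2})$ by Bender and Krauthgamer (2026) and He (2026) for Max-Cut, and by Bei and Wu (2026) for any fixed arity and alphabet. In that regime their bounds are better than ours by a polylogarithmic factor. Bernasconi et al. (2026) prove a subsampling theorem for large arity. We know of no earlier matching bounds in the arity.

**Techniques.** Our greedy replacement step is in the spirit of Mathieu and Schudy. We also use Maurey's sampling method (Pisier, 1981), information bounds on selection bias and their chained form (Russo and Zou, 2016; Asadi et al., 2018), empirical Bernstein confidence bounds (Maurer and Pontil, 2009), and stepwise maximal coupling.

## 3 Problem Formulation

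**Models.** Prompts come from a distribution $\mu$ on a finite set $\mathcal X$. For each prompt the provider takes an *action* $a\in[K]$, where $K\ge2$. Write $b=\ln K$ and $z=(x,a)\in\mathcal Z=\mathcal X\times[K]$. An action may name a backend $\pi_a$, which then samples a response from a finite set. It may also be the response itself. No bound depends on $|\mathcal X|$.

Actions have costs $c(x,a)\in[0,\infty]$, and every prompt has a *free action* of cost zero. The routing model of Zhu et al. has $K=2$. Setting $c(x,\mathrm{ref})=1/(1-q)$ and $c(x,\mathrm{alt})=0$ makes "average cost at most one" mean "at least a fraction $q$ is substituted."

**Adversarial model provider.** Let $x_1,\dots,x_M$ be i.i.d. from $\mu$, and put $z_t=(x_t,a_t)$.

- A *batch provider* chooses $a_1,\dots,a_M$ by any randomized function of all the prompts, subject to $\frac1M\sum_tc(z_t)\le1$ almost surely.
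- A *streaming provider* is a batch provider that cannot see the future. Formally, $z_t$ is adapted to a filtration $(\mathcal F_t)$, and $x_t$ is independent of $\mathcal F_{t-1}$.
- A *memoryless router* applies a fixed rule $Q(a\mid x)$ independently to each request. We write $\mu Q$ for the law of $z$, and $c(Q)$ for its expected cost.

**Detector and objectives.** Let $2\le n\le M$. The *view* $V$ is the law of $(z_{I_1},\dots,z_{I_n})$, where $(I_1,\dots,I_n)$ is a uniform tuple of distinct indices, independent of the run. For a slack $\gamma\ge0$, define the *adaptivity gap*
$$
\Delta_\gamma(V)=\min\Big\{d_{\rm TV}(V,W):\ W\in\operatorname{conv}\{(\mu Q)^{\otimes n}:c(Q)\le1+\gamma\}\Big\}.
$$
Each component of the mixture must satisfy the budget. Let $\Delta^{\rm str}_\gamma$ and $\Delta^{\rm bat}_\gamma$ be the suprema over $\mathcal X$, $\mu$, $c$ and all streaming or batch providers, respectively, for given $n,M,K$.

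## 4 Main Results

Throughout, $C$ and $c_0$ are positive absolute constants, and $\lesssim,\gtrsim$ hide absolute constants.

### 4.1 Streaming Providers

**Theorem 4.1.** *For every $\gamma\ge0$,*
$$
c_0\min\{1,\,n\sqrt{b/M}\}\ \le\ \Delta^{\rm str}_\gamma\ \le\ 9n\sqrt{b/M}.
$$

To simulate the provider, run it on fictitious traffic, average its conditional routing rules over time, and trim the result to meet the budget. The analysis averages an arbitrary test over all halves of a sample of size $2n$. After this averaging, one request affects the test by $O(1/n)$ in mean square. A martingale inequality then gives the bound.

### 4.2 Batch Providers

**Theorem 4.2.** *Let $\eta=n^{5/4}b/\sqrt M$ and $\Lambda=\ln(M/b^2)$.*

*(a) For every $\gamma\ge0$, $\ \Delta^{\rm bat}_\gamma\ge c_0\min\{1,\eta\}$. This holds with uniform $\mu$ and all costs zero.*

*(b) If $\eta\le1$ and $0<\gamma\le1$, then*
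$$
\Delta^{\rm bat}_\gamma\le C\Big(\eta\big(1+n^{-1/4}\Lambda^{3/2}\big)+\frac{\eta^2}{\gamma}\Big).
$$

In particular, for $0<\varepsilon\le1/2$ we have $\Delta^{\rm bat}_\varepsilon\le\varepsilon$ once
$$
M\ge C\big(n^{5/2}+n^2\ln^3(n/\varepsilon)\big)\,b^2/\varepsilon^2. \tag{1}
$$
For $\exp(-n^{1/6})\le\varepsilon<c_0$, part (a) shows that this is optimal. When all costs are $0$ or $\infty$, the slack has no effect.

The proof of (b) gradually replaces the empirical traffic by best responses on the population. The difficulty is that the $O(1/n)$ variance bound holds only for actions that the provider actually took. We therefore approximate the best response from below, using confidence bounds. We combine these approximations with a one-sided chaining inequality (Lemma A.2), which needs no variance bound for the other actions.

### 4.3 Consequences

**Corollary 4.3.** *Fix the backends. Suppose that a test on $n$ prompt–response pairs has power at least $p$ against every memoryless router of cost at most $1+\gamma$. Apply it to $n$ hidden requests in random order. Its type-I error is unchanged, and its power is at least $p-\varepsilon$ against:*

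- *every streaming provider, including one that reads all earlier responses, if $\gamma=0$ and $M\ge81n^2b/\varepsilon^2$;*
- *every batch provider, if $\gamma=\varepsilon\le1/2$ and (1) holds.*

*In both cases, each response is sampled after its backend is chosen. A batch provider chooses all backends first.*

*Proof.* The honest view is i.i.d., which gives the type-I claim. The batch case follows from Theorem 4.2 by data processing.

For streaming, append to each prompt a pre-sampled response from each backend. The provider's current action ignores the current appended responses. The router constructed in the proof of Theorem 4.1 therefore ignores them too, so it is a memoryless router on the original prompts. ∎

The crowd size does not depend on the backends, so the corollary also covers unknown substitutes.

A dense CSP of arity $n$ assigns a payoff in $[0,1]$ to every ordered tuple of $n$ distinct variables from $\mathcal X$ with labels in $[K]$. Let $\mathrm{OPT}(S)$ be the largest average payoff over tuples in $S$ that a labeling of $S$ achieves.

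**Corollary 4.4.** *Let $S$ be a uniform $M$-subset of $\mathcal X$, and let $0<\varepsilon\le1/2$. Under (1) with a large enough constant,*
$$0\le\mathbb E\,\mathrm{OPT}(S)-\mathrm{OPT}(\mathcal X)\le\varepsilon.$$
*For $\varepsilon$ below an absolute constant, this conclusion for all instances requires $M\gtrsim n^{5/2}b^2/\varepsilon^2$.*

The proof is in Appendix C.

## 5 Attacks

### 5.1 Prompt Caching

The gap $\Delta_\gamma$ concerns all tests at once. A quadratic crowd can also be necessary for the *best* test in an ordinary model equality problem. The example uses the birthday effect, as does the support-size lower bound of Blanc and Valiant.

**Proposition 5.1.** *For all large $n$, there are a prompt distribution, a reference model and a family of substitutes with the following properties. One $n$-query test has level $0.05$ and power $0.95$ against every memoryless router that substitutes at least half of the traffic. Yet if $M\le c_0n^2$, every level-$0.05$ test has power at most $0.06$ against some streaming provider that substitutes at least half. This holds even if the test reads all $M$ requests.*

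*Proof.* Prompts are uniform on $[k]$, where $k=\lfloor n^2/16000\rfloor\ge n$. The reference returns a fair sign. For $s\in\{\pm1\}^k$, the substitute $\pi_s$ returns $s_x$.

Put $T=\sum_{i<j}\mathbf 1\{x_i=x_j\}y_iy_j$ and $\lambda=\binom n2/k\ge4000$. Under a routing function $q(x)$,
$$\mathbb ET=\lambda\,\mathbb E\,q(x)^2,\qquad \operatorname{Var}T\le\lambda(1+2n/k)\le3\lambda.$$
The mean is $0$ for the honest provider and at least $\lambda/4$ when $\mathbb Eq\ge1/2$. By Chebyshev's inequality, rejecting when $T>\lambda/8$ has both errors at most $192/\lambda<0.05$.

Now let $M\le k/100$. The provider substitutes on the first occurrence of each prompt, and sends repeats to the reference while its budget lasts. More than $M/2$ repeats occur with probability at most $M/k\le0.01$. For uniform $s$, the transcript is therefore within $0.01$ of the honest one. Averaging over $s$ proves the claim. ∎

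### 5.2 Choosing in Hindsight

We describe informally where $5/2$ comes from. The full lower bounds are in Appendix B.

Split the prompts into $k$ groups, and let each prompt carry a fair sign. A batch provider answers every prompt in a group with that group's majority sign. Its answers are consistent within groups, and have correlation $\delta\approx\sqrt{k/M}$ with the signs. The auditor sees this correlation when $\delta\gtrsim n^{-1/2}$.

A memoryless router can reproduce the correlation only by breaking consistency on about a $\delta$ fraction of prompts. The auditor sees about $n^2/k$ pairs from a common group, so it catches the inconsistency when $\delta n^2/k\gtrsim1$. With $k\approx n^{3/2}$, both conditions hold up to $M\approx n^{5/2}$.

## 6 Conclusion

For i.i.d. traffic and constant $K$ and $\varepsilon$, a crowd of order $n^2$ makes a streaming provider look memoryless. With a small budget slack, a crowd of order $n^{5/2}$ does the same for a batch provider. Neither exponent can be reduced.

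**Limitations and Future Work.** Our results remove coordination, but they leave prompt-dependent routing in place. They do not show that RUT has power against every memoryless router. They also assume that accounts and timing do not expose the auditor. For general costs, the batch upper bound makes no claim at zero slack. Finally, the batch lower bound concerns simulation for all tests, so a particular auditing problem may need a smaller crowd.

## A Theoretical Analysis: Upper Bounds

Write $\langle\rho,f\rangle=\sum_z\rho(z)f(z)$ and $\nu=\frac1M\sum_t\delta_{z_t}$. For a test $\varphi:\mathcal Z^n\to[0,1]$, put $\Phi(\rho)=\mathbb E_{\rho^{\otimes n}}\varphi$. The minimax theorem and the birthday bound give, respectively,
$$
\Delta_\gamma(V)=\max_\varphi\Big[\mathbb E_V\varphi-\max_{c(Q)\le1+\gamma}\Phi(\mu Q)\Big],
\qquad
|\mathbb E_V\varphi-\mathbb E\Phi(\nu)|\le\frac{n^2}{2M}. \tag{2}
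$$
Fix $\varphi$, which we may take to be symmetric, and set $N=2n$.

**Sampling convention.** We will sample from $\rho=(1-s)\nu+s\,\mu Q'$, where $Q'$ depends on the run. For each sample, toss a coin. With probability $1-s$, copy $z_t$ at a uniform index $t$. Otherwise draw a fresh prompt from $\mu$ and an action from $Q'$. Let $\xi$ record the coins, the indices and the fresh prompts, and let $T$ be the set of copied indices. Then $\xi$ is independent of the run.

**Lemma A.1 (Smoothing).** *There is a function $G:\mathcal Z\times\mathcal Z^{N-1}\to[-\frac12,\frac12]$ with the following properties. For every distribution $\rho$, put $g_\rho(z)=\mathbb E_{R\sim\rho^{\otimes(N-1)}}G(z,R)$. The derivative of $\Phi$ at $\rho$ in any direction $\zeta$ of total mass zero is $N\langle\zeta,g_\rho\rangle$, and*
$$
\mathbb E_{(z,R)\sim\rho^{\otimes N}}\,G(z,R)^2\le\frac1{2N}.
$$

*Proof.* Let $S$ be a uniform $n$-subset of $[N]$. Put $\sigma_i=1$ for $i\in S$ and $\sigma_i=-1$ otherwise. Define $G(z_1,(z_2,\dots,z_N))=\mathbb E_S[\sigma_1\varphi(z_S)]$. Then $|G|\le\frac12$, and
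$$
2g_\rho(z)=\mathbb E_{\rho^{\otimes(n-1)}}\varphi(z,\cdot)-\Phi(\rho),
$$
which gives the derivative.

Fix $z_1,\dots,z_N$ and let $u_i=\mathbb E_S[\sigma_i\varphi(z_S)]$. The covariance matrix of $\sigma$ has norm $N/(N-1)\le2$, and $\operatorname{Var}_S\varphi\le\frac14$. Hence
$$\|u\|^2=\operatorname{Cov}(u\cdot\sigma,\varphi)\le\|u\|/\sqrt2,$$
so $\|u\|^2\le\frac12$. For i.i.d. inputs, the $u_i$ are identically distributed and $u_1=G$. ∎

Write $h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$, and recall that $h^2\le\min\{2,\mathrm{KL}\}$.

**Lemma A.2 (One-sided chaining).** *Let $Y_0,\dots,Y_L$, with $L\ge1$, be finite-valued variables defined under two laws $P$ and $P'$, such that $Y_l$ is a fixed function of $Y_{l+1}$. Let $h_l$ be the Hellinger distance between the two laws of $Y_l$. Let $U$ be a bounded variable under $P$, and $H$ a bounded variable under $P'$. For functions $f_l$ of $Y_l$ with $|f_0|\le1$, put*
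$$
\tau_l=\|(U-f_l)_+\|_{L^2(P)}+\|(f_l-H)_+\|_{L^2(P')}.
$$
*Then*
$$
\mathbb EU-\mathbb E'H\le2h_0\|f_0\|_{L^2(P)}+h_0^2+4\sum_{l<L}h_{l+1}\tau_l+\tau_L.
$$

*Proof.* Let $p_l,p_l'$ be the two laws of $Y_l$. Define $m_0=\min(p_0,p_0')$ and
$$
m_{l+1}(y_{l+1})=m_l(y_l)\min\{p(y_{l+1}\mid y_l),\,p'(y_{l+1}\mid y_l)\},
$$
with value zero if $m_l(y_l)=0$. Then $m_l\le\min(p_l,p_l')$.

The weights $w_l=m_l(Y_l)/p_l(Y_l)$ lie in $[0,1]$ and are nonincreasing in $l$. Put $\alpha_l=w_l-w_{l+1}$ for $l<L$, and $\alpha_L=w_L$. Define $w_l',\alpha_l'$ in the same way under $P'$.

Every function $f$ of $Y_l$ satisfies $\mathbb E[w_lf]=\sum m_lf=\mathbb E'[w_l'f]$. Thus $\mathbb E[\alpha_lf_l]=\mathbb E'[\alpha_l'f_l]$, and
$$
\begin{aligned}
\mathbb EU-\mathbb E'H={}&\sum(p_0-p_0')f_0+\mathbb E[(1-w_0)(U-f_0)]+\mathbb E'[(1-w_0')(f_0-H)]\\
&+\sum_{l=0}^L\Big(\mathbb E[\alpha_l(U-f_l)]+\mathbb E'[\alpha_l'(f_l-H)]\Big).
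\end{aligned}
$$
Since $p-p'=2\sqrt p(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2$, the first sum is at most $2h_0\|f_0\|_{L^2(P)}+h_0^2$.

Next, $(p-p')_+^2/p\le4(\sqrt p-\sqrt{p'})^2$. This gives $\mathbb E(1-w_0)^2\le4h_0^2$ and, for $l<L$,
$$
\mathbb E\alpha_l^2\le4\sum_{y_l}m_l(y_l)\,h^2\big(p(\cdot\mid y_l),p'(\cdot\mid y_l)\big)\le4h_{l+1}^2.
$$
For the last step, use $m_l\le\sqrt{p_lp_l'}$. With that weight, the sum equals $h_{l+1}^2-h_l^2$. The same bounds hold under $P'$. Now apply Cauchy–Schwarz, using $h_0\le h_1$ and $\alpha_L,\alpha_L'\le1$. ∎

**Lemma A.3 (Best response).** *Consider a batch provider, with $\eta\le1$ and $0<\gamma\le1$. Let $0\le s<1$ and $\rho=(1-s)\nu+s\,\mu Q'$, where $Q'$ is any function of $(z_1,\dots,z_M)$. Then*
$$
N\,\mathbb E\Big[\langle\nu,g_\rho\rangle-\max_{c(Q)\le1+\gamma}\langle\mu Q,g_\rho\rangle\Big]
\lesssim\frac{\eta\,(1+n^{-1/4}\Lambda^{3/2})}{\sqrt{1-s}}+\frac{\eta^2}\gamma.
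$$

*Proof.* Write $g=g_\rho$, and let $\Gamma$ be the expectation on the left. All maxima over $a$ range over actions of finite cost.

**Step 1: Duality.** By linear programming duality, there is $\theta\ge0$, depending on the run, such that
$$
\max_{c(Q)\le1+\gamma}\langle\mu Q,g\rangle=\mathbb E_{x\sim\mu}H(x)+\theta(1+\gamma),
\qquad H(x)=\max_a\,[g(x,a)-\theta c(x,a)].
$$
The free action gives $H\ge-\frac12$, so $\theta\le1$.

Let $I$ be an independent uniform index, and put $U=g(z_I)-\min\{\theta c(z_I),1\}$. Under $P$, set $x=x_I$. Under $P'$, draw $x\sim\mu$ independently of everything else. The budget gives $\mathbb E[\theta c(z_I)]\le\mathbb E\theta$, so
$$
\Gamma\le\mathbb EU-\mathbb E'H-\gamma\,\mathbb E\theta. \tag{3}
$$

**Step 2: Information.** Given the run, draw $R_1,R_2,\dots$ independently from $\rho^{\otimes(N-1)}$, and independently of $I$. Put
$$
\theta_J=\lceil J^2\theta\rceil/J^2,\qquad W_J=(R_1,\dots,R_J,\theta_J).
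$$
We claim that the laws of $(x,W_J)$ under $P$ and $P'$ satisfy
$$
h^2\lesssim JNb/M. \tag{4}
$$

Use the sampling convention for $R_1,\dots,R_J$, so that $|T|\le JN$. Let $A$ list their actions together with $\theta_J$. It takes at most $K^{JN}(J^2+1)$ values, and $W_J$ is a function of $W^+=(\xi,x_T,A)$.

Given $(\xi,x_T)$, the prompts outside $T$ are i.i.d. from $\mu$. Their individual mutual informations with $A$ therefore sum to at most the entropy of $A$:
$$
\mathbb E\sum_{t\notin T}\mathrm{KL}\big(\operatorname{law}(x_t\mid W^+)\,\|\,\mu\big)\le JNb+\ln(J^2+1).
$$
By data processing and convexity,
$$
h^2\le\frac1M\sum_t\mathbb E\,h^2\big(\operatorname{law}(x_t\mid W^+),\mu\big)\le\frac{2JN+JNb+\ln(J^2+1)}M.
$$
This proves (4).

**Step 3: Confidence bounds.** Let $\hat g_J(z)$ and $\hat s_J(z)^2$ be the averages of $G(z,R_j)$ and $G(z,R_j)^2$ over $j\le J$. Define
$$
\ell_J(z)=\sup_{i=0,1,2,\dots}\Big[\hat g_J(z)-2^{-i}\hat s_J(z)^2-\frac{2^i(b+3i)}J\Big],
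$$
$$
F_J=\max\Big\{-\tfrac12,\ \max_a\,[\ell_J(x,a)-\theta_Jc(x,a)]\Big\}.
$$
Thus $F_J$ is a function of $(x,W_J)$.

*Under $P'$*, condition on the run and on $x$, and fix $a$. The variables $G((x,a),R_j)$ are i.i.d. with mean $g(x,a)$. Since $e^{u-u^2}\le1+u$ for $|u|\le\frac12$, every $\lambda\in(0,1]$ satisfies
$$
\mathbb E'\exp\big(\lambda J(\hat g_J-\lambda\hat s_J^2-g)\big)\le1.
$$
Take $\lambda=2^{-i}$ and integrate the resulting tail bound. The positive excess of the $i$-th bracket over $g(x,a)$ has second moment at most $2\cdot4^ie^{-b-3i}/J^2$. Sum over $i$ and $a$, and use $\theta_J\ge\theta$ and $H\ge-\frac12$. This gives
$$
\|(F_J-H)_+\|_{L^2(P')}\le2/J. \tag{5}
$$

*Under $P$*, put $v=1/(2N(1-s))$. Since $(1-s)\nu\le\rho$, Lemma A.1 gives
$$
\mathbb E\,\hat s_J(z_I)^2\le v,\qquad\mathbb E\,g(z_I)^2\le v,\qquad\mathbb E\,(\hat g_J-g)(z_I)^2\le v/J.
$$
Let $B_J=b+3\log_2J$. If $\hat s_J\sqrt{J/B_J}<1$, take $i=0$. Otherwise choose $i$ with $2^i\le\hat s_J\sqrt{J/B_J}<2^{i+1}$, which forces $i\le\log_2J$. In both cases,
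$$
\ell_J\ge\hat g_J-3\hat s_J\sqrt{B_J/J}-b/J.
$$
Because $\ell_J\le\frac12$, we also have $F_J\ge\ell_J(z_I)-\min\{\theta_Jc(z_I),1\}$. The rounding of $\theta$ contributes
$$\mathbb E\min\{(\theta_J-\theta)c(z_I),1\}^2\le\mathbb E\,c(z_I)/J^2\le1/J^2.$$
Together with (5), these estimates give
$$
\tau(J):=\|(U-F_J)_+\|_{L^2(P)}+\|(F_J-H)_+\|_{L^2(P')}\lesssim\sqrt{\frac{vB_J}J}+\frac bJ. \tag{6}
$$

**Step 4: Chaining.** Set
$$
J_l=2^l\lceil b\sqrt N\rceil,\qquad L=\lceil\log_2(M/b^2)\rceil,\qquad Y_l=(x,W_{J_l}).
$$
The grids for $\theta$ are nested, so $Y_{l+1}$ determines $Y_l$. Apply Lemma A.2 with $f_0=\min\{F_{J_0},0\}$ and $f_l=F_{J_l}$ for $l\ge1$.

Since $U_+\le|g(z_I)|$, we have $\tau_0\le\tau(J_0)+\sqrt v$. Since $|f_0|\le(-U)_++(U-F_{J_0})_+$, we have
$$
\|f_0\|_{L^2(P)}\le\sqrt v+\sqrt{\mathbb E\theta}+\tau(J_0).
$$
The slack absorbs the middle term, because $2h_0\sqrt{\mathbb E\theta}-\gamma\,\mathbb E\theta\le h_0^2/\gamma$. Hence (3) gives
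$$
\Gamma\lesssim h_1\sqrt v+\frac{h_0^2}\gamma+\sum_{l<L}h_{l+1}\tau(J_l)+\tau(J_L). \tag{7}
$$

Put $\kappa=(1-s)^{-1/2}$. By (4), $h_0,h_1\lesssim\eta/\sqrt N$. So the first two terms of (7) are $\lesssim(\kappa\eta+\eta^2/\gamma)/N$.

The assumption $\eta\le1$ gives $\Lambda\ge\frac52\ln n$. Therefore $L\lesssim\Lambda$ and $B_{J_l}\lesssim b\Lambda$. By (4) and (6),
$$
h_{l+1}\tau(J_l)\lesssim\kappa b\sqrt{\frac\Lambda M}+2^{-l/2}\,\frac{bN^{1/4}}{\sqrt M}.
$$
Finally, $J_L\ge M/b$ and $b\le\sqrt M$ give $\tau(J_L)\lesssim\kappa b\sqrt{\Lambda/M}$. Sum over $l$ and multiply by $N$. ∎

### Proof of the upper bound in Theorem 4.1

We may assume $n\sqrt{b/M}\le1/9$. Let $\mu Q_t$ be the law of $z_t$ given $\mathcal F_{t-1}$. Put $\bar Q=\frac1M\sum_tQ_t$, $\bar\nu=\mu\bar Q$ and $\rho_s=(1-s)\nu+s\bar\nu$. By Lemma A.1,
$$
\mathbb E\Phi(\nu)-\mathbb E\Phi(\bar\nu)=N\int_0^1\mathbb E\langle\nu-\bar\nu,G(\cdot,R)\rangle\,ds,\qquad R\sim\rho_s^{\otimes(N-1)}.
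$$

Fix $s>0$. Sample $R$ by the convention above, and condition on $(\xi,x_T)$. This fixes the prompts of $R$, leaving at most $K^N$ possible values $r$. Future prompts are independent of $\mathcal F_t$. Hence, for $t\notin T$, the law of $z_t$ given $\mathcal F_{t-1}$ and $(\xi,x_T)$ is still $\mu Q_t$.

Put $D_t(r)=G(z_t,r)-\langle\mu Q_t,G(\cdot,r)\rangle$, so that $|D_t(r)|\le1$. For $0<\lambda\le1$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives
$$
\mathbb E\Big[\exp\sum_{t\notin T}\big(\lambda D_t(r)-\lambda^2\langle\mu Q_t,G(\cdot,r)^2\rangle\big)\ \Big|\ \xi,x_T\Big]\le1.
$$
By Jensen's inequality, the maximum of the exponent over $r$ has expectation at most $Nb$. Evaluate it at $r=R$, restore the at most $N$ omitted terms, and use $s\bar\nu\le\rho_s$ in Lemma A.1:
$$
\mathbb E\langle\nu-\bar\nu,G(\cdot,R)\rangle\le\frac\lambda{2Ns}+\frac{Nb}{\lambda M}+\frac NM.
$$
Taking $\lambda=N\sqrt{sb/M}$ and integrating gives
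$$
\mathbb E\Phi(\nu)-\mathbb E\Phi(\bar\nu)\le6n\sqrt{b/M}+4n^2/M. \tag{8}
$$

It remains to meet the budget. Note that $\mathbb Ec(\bar Q)\le1$, and now put $\lambda=M^{-1/2}$. Keep an action of cost $c>0$ with probability $(1-e^{-\lambda c})/(\lambda c)\ge1-\lambda c/2$, and otherwise use the free action. The resulting rule has cost $\sum_tm_t/(\lambda M)$, where $m_t=\langle\mu Q_t,1-e^{-\lambda c}\rangle$.

Since $\mathbb E[e^{-\lambda c(z_t)}\mid\mathcal F_{t-1}]\le e^{-m_t}$, the variable $Y=\sum_t(m_t-\lambda c(z_t))$ satisfies $\mathbb Ee^Y\le1$. Hence $\mathbb EY_+\le1$. The cost of the rule is at most $1+Y_+/(\lambda M)$.

Switch to the free action with further probability $\min\{1,Y_+/(\lambda M)\}$. The final rule $Q^*$ has $c(Q^*)\le1$ almost surely, and
$$
\mathbb E\,d_{\rm TV}(\mu Q^*,\bar\nu)\le\frac\lambda2+\frac1{\lambda M}=\frac{1.5}{\sqrt M}.
$$
Combining this with (2) and (8),
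$$
\Delta_0(V)\le6n\sqrt{b/M}+\frac{4.5n^2}M+\frac{1.5n}{\sqrt M}\le9n\sqrt{b/M}.\qquad∎
$$

### Proof of Theorem 4.2(b)

Fix a large integer $m$. Start from $\rho_0=\nu$ and set
$$
\rho_{j+1}=\rho_j+\frac{\mu Q_j-\nu}m,\qquad Q_j\in\arg\max_{c(Q)\le1+\gamma}\langle\mu Q,g_{\rho_j}\rangle.
$$
For $j<m$, the measure $\rho_j$ has the form required by Lemma A.3, with $s=j/m$. The endpoint $\rho_m$ equals $\mu Q$ for the average $Q$ of the rules $Q_j$, and $c(Q)\le1+\gamma$.

Since $\Phi$ is a polynomial, Lemma A.1 gives, uniformly over runs,
$$
\Phi(\nu)-\Phi(\rho_m)=\frac Nm\sum_{j<m}\langle\nu-\mu Q_j,g_{\rho_j}\rangle+O_n(1/m).
$$
Take expectations and apply Lemma A.3, using $\frac1m\sum_{j<m}(1-j/m)^{-1/2}\le2$. Let $m\to\infty$ and apply (2), noting that $n^2/M\lesssim\eta$. ∎

## B Theoretical Analysis: Lower Bounds

All costs in this section are zero, so $\gamma$ is irrelevant. Put $\beta=\lfloor\log_2K\rfloor$. We use $2^\beta$ actions and treat any others as copies of one of them. By rescaling, it suffices to exhibit a randomized test whose values are bounded by an absolute constant.

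Let $\operatorname{sgn}0=0$. Put $\Psi_m(u)=\mathbb E\operatorname{sgn}(u+S_m)$, where $S_m$ is a sum of $m$ fair signs.

**Lemma B.1.**

1. *$\Psi_m$ is odd and nondecreasing, and $\Psi_m(u)\gtrsim\min\{1,u/\sqrt{m+1}\}$ for integers $u\ge1$.*
2. *A sum $S$ of $m\ge1$ i.i.d. signs with mean $\delta$ satisfies $\Pr(|S|\ge\sqrt m/2)\gtrsim1$ and $|\mathbb E\operatorname{sgn}S|\le\sqrt{2m}\,|\delta|$.*
3. *Suppose that $m$ independent signs have nonnegative means, and at least a quarter of the means are at least $\delta$. Then the sign of their sum has expectation $\gtrsim\min\{1,\delta\sqrt m\}$.*

*Proof.* For $u\ge1$ we have $\Psi_m(u)\ge\frac12\Pr(|S_m|\le u)$, so (1) is the central binomial estimate. Part (2) follows from the Paley–Zygmund and Pinsker inequalities.

For (3), monotonicity lets us assume that $\delta\le\frac12$ and that every mean is $0$ or $\delta$. Let $S$ be the sum of the biased signs, and let $m'$ be the number of fair ones. The expectation equals
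$$\mathbb E\big[\Psi_{m'}(|S|)\tanh(|S|\operatorname{artanh}\delta)\big].$$
Now apply (1) and (2). ∎

### Proof of the lower bound in Theorem 4.1

A prompt is a uniform pair $(g,u)\in[k]\times\{\pm1\}^{k\times\beta}$, where $k$ is arbitrarily large. Actions lie in $\{\pm1\}^\beta$. The provider sets $a_{t,l}$ to the majority of the earlier entries $u_s(g_t,l)$, $s<t$. All majority ties are broken by independent fair coins.

Let $A$ be the positions of the first $\lfloor n/2\rfloor$ requests in the view, and let $B$ be the positions of the others. For $j\in A$ and $l\le\beta$, put
$$
e_{j,l}=a_{j,l}\cdot\operatorname{Maj}\big(u_i(g_j,l):i\in B\big),\qquad\psi=\operatorname{sgn}\sum_{j,l}e_{j,l}.
$$
Under a memoryless router, the prompts in $B$ are independent of the pairs in $A$. Negating their tables $u_i$ and the test's tie coins negates $\psi$. Hence $\mathbb E\psi=0$.

For the streaming provider, condition on the positions and on distinct values of $g_1,\dots,g_M$. Distinctness fails with probability at most $M^2/k$. The $e_{j,l}$ use disjoint table entries, so they are independent.

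Let $B_j=\{i\in B:i<j\}$ and $S=\sum_{i\in B_j}u_i(g_j,l)$. The two majorities in $e_{j,l}$ share exactly these entries. Therefore
$$
\mathbb Ee_{j,l}=\mathbb E[\Psi_{m_1}(S)\Psi_{m_2}(S)]\ge0
$$
for some $m_1<M$ and $m_2<n$. If $|B_j|\ge|B|/2$, Lemma B.1 shows that this mean is $\gtrsim\sqrt{n/M}$.

Over the random positions, $|B_j|$ is uniform on $\{0,\dots,|B|\}$. So with probability at least $1/3$, at least a quarter of the $j\in A$ satisfy $|B_j|\ge|B|/2$. For large $k$, Lemma B.1(3) gives
$$\mathbb E\psi\gtrsim\min\{1,\sqrt{n\beta}\sqrt{n/M}\}.\qquad∎$$

### Proof of Theorem 4.2(a)

We use Sudakov minoration for Bernoulli processes (Talagrand, 2021, Chapter 6). It states that if $v_1,\dots,v_D$ have entries in $[-1,1]$ and pairwise Euclidean distances at least $d$, then a uniform sign vector $\sigma$ satisfies
$$
\mathbb E\max_j\,\sigma\cdot v_j\gtrsim\min\{d\sqrt{\ln D},\,d^2\}. \tag{9}
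$$

**The instance.** The Gilbert–Varshamov bound gives a linear code $\mathcal C\subseteq\mathbb F_2^r$ of dimension $\beta$, length $r\lesssim\beta$ and distance at least $r/4$. Delete any identically zero coordinates. The actions are the codewords.

Take $k=\lceil n^{3/2}\rceil$ grids of size $r\times r$. A prompt consists of a grid, a *line* (a row or column of that grid), and a table $u\in\{\pm1\}^{\mathcal C}$, all uniform. Define the score
$$
f(x,a)=\tfrac12\big(u(a)-\bar u\big)\in[-1,1],
$$
where $\bar u$ is the average of $u$.

An action fills in its prompt's line. Two requests *clash* if they fill a row and a column of the same grid and disagree at the common cell. Let $Z$ count the clashing pairs in the view. Draw independent signs with means $f(z_i)$, and let $\psi$ be the sign of their sum. The test is
$$
w\,\psi-\mathbf 1\{Z>0\},
$$
where $w>0$ is a small absolute constant.

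**Memoryless routers.** For each line $\ell$ of each grid, let $Q_\ell$ be the law of the action given that line. Put $p_\ell=1-\max_aQ_\ell(a)$, and let $\bar p$ be the average of the $p_\ell$.

A fixed action has mean score zero, and changing the action changes the score by at most one. Hence $|\mathbb Ef|\le\bar p$, and Lemma B.1 gives
$$
\mathbb E\psi\le\min\{1,\sqrt{2n}\,\bar p\}.
$$

Two independent draws from $Q_\ell$ differ with probability at least $p_\ell$. By the code distance, they differ at a uniform cell with probability at least $p_\ell/4$. A bit with mean $q$ disagrees with any independent bit with probability at least $q(1-q)$, which is half its probability of disagreeing with an independent copy of itself.

A second request crosses a given line with probability $1/(2k)$, at a uniform cell. Two requests therefore clash with probability at least $\bar p/(16k)$, and $\mathbb EZ\gtrsim\sqrt n\,\bar p$.

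Disjoint pairs of requests are independent. Two overlapping pairs can both clash only if all three requests lie in one grid. Thus
$$
\mathbb EZ^2\le(\mathbb EZ)^2+(1+2n/k)\,\mathbb EZ\le(\mathbb EZ)^2+3\,\mathbb EZ.
$$
It follows that
$$\Pr(Z>0)\ge\frac{\mathbb EZ}{\mathbb EZ+3}\gtrsim\min\{1,\sqrt{2n}\,\bar p\}.$$
For small enough $w$, every memoryless router gives the test expectation at most zero.

**The batch provider.** The product code $\mathcal C\otimes\mathcal C$ consists of the $2^{\beta^2}$ matrices whose rows and columns all lie in $\mathcal C$. In each grid, the provider picks such a matrix with the largest total score, breaking ties in a fixed order. It answers each prompt with the corresponding line. Then $Z=0$ always.

Let $\hat\delta=\langle\nu,f\rangle$. Each line of a uniform matrix in $\mathcal C\otimes\mathcal C$ is uniform on $\mathcal C$, because no coordinate of $\mathcal C$ vanishes identically. The total score in a grid therefore averages to zero over the matrices. So every grid contributes a nonnegative amount to $\hat\delta$.

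First suppose $M\ge M_0:=\lceil An^{5/2}\beta^2\rceil$ for a large absolute constant $A$. Each line receives $m=M/(2rk)\ge16r$ prompts in expectation. By Chebyshev's inequality, with probability at least $3/4$, all rows of a given grid receive at least $m/2$ prompts.

Condition on an assignment of prompts to lines with this property. Distinct matrices differ in at least $r/4$ rows. Their sums $\sum_tu_t(a_t)$ over the grid are therefore Bernoulli sums whose $0/1$ coefficient vectors have pairwise squared distance at least $rm/4=M/(8k)$.

Since $M/k\ge\beta^2$, inequality (9) shows that the expected maximum is $\gtrsim\beta\sqrt{M/k}$. The centering terms have mean zero and do not depend on the matrix. Summing over grids,
$$
\mathbb E\hat\delta\gtrsim\beta\sqrt{k/M}\gtrsim\eta/\sqrt n.
$$

Changing one prompt changes $\hat\delta$ by at most $2/M$. The Efron–Stein inequality gives $\operatorname{Var}\hat\delta\le2/M\lesssim(\mathbb E\hat\delta)^2$. By Paley–Zygmund, $\hat\delta\gtrsim\eta/\sqrt n$ with probability $\gtrsim1$.

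When the view is sampled with replacement, its signs are conditionally i.i.d. with mean $\hat\delta\ge0$. Lemma B.1(3) then gives $\mathbb E\psi\gtrsim\eta$, with a constant independent of $A$. Sampling without replacement changes this by at most $n^2/M\lesssim\eta/\sqrt A$. For large $A$, the test therefore has expectation $\gtrsim\eta$.

If $M<M_0$, the provider generates $M_0-M$ fictitious prompts and runs the strategy for $M_0$. That strategy is symmetric in the requests, so the view has the same law as at $M_0$. The gap is then $\gtrsim1$. ∎

## C Proof of Corollary 4.4

Restricting an optimal labeling to $S$ shows that $\mathbb E\,\mathrm{OPT}(S)\ge\mathrm{OPT}(\mathcal X)$.

For the upper bound, take $\mu$ uniform and all costs zero. Let $\varphi$ be the payoff, extended by zero on tuples with a repeated variable. Labeling the variables independently according to $Q$ shows that $\Phi(\mu Q)\le\mathrm{OPT}(\mathcal X)$.

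Consider the batch provider that completes $\{x_1,\dots,x_M\}$ uniformly to an $M$-set $S$ and uses a fixed optimal labeling of $S$. By symmetry, conditional on the $n$ viewed variables being distinct, $S$ is uniform and the viewed tuple is uniform within $S$. Distinctness fails with probability at most $n^2/(2|\mathcal X|)\le n^2/(2M)$. Hence
$$
\mathbb E\,\mathrm{OPT}(S)-\mathrm{OPT}(\mathcal X)\le\Delta_1^{\rm bat}+\frac{n^2}{2M},
$$
and Theorem 4.2(b) applies.

For the lower bound, take the instance of Theorem 4.2(a). Average its test over the test's own randomness and rescale it to obtain a payoff $\varphi$ in $[0,1]$. Replace each prompt by $d$ identical variables.

As $d\to\infty$, a randomly ordered uniform $M$-subset projects to an i.i.d. sample of prompts. Thus $\mathbb E\,\mathrm{OPT}(S)\ge\mathbb E_V\varphi-o(1)$. Every labeling of all the variables induces a rule $Q$, and has value $\Phi(\mu Q)+o(1)$ uniformly over labelings. For large $d$, the gap is therefore $\gtrsim\min\{1,\eta\}$. ∎
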